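\documentclass[paper=a4, fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the bounds for the computational resolution limit in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy band-limited image of $n$ point sources may be explained equally well by fewer sources if the true ones are too close together. Liu and Zhang showed that the separation needed to exclude this is governed by the $(2n-2)$-th root of the noise-to-signal ratio, with numerical constants independent of $n$. In this paper, their theorem is derived by reading off the leading coefficient in Lagrange's interpolation formula. The proof needs no estimate for Vandermonde or Hankel matrices, no extremal problem for the source positions, and no form of Stirling's formula. It works in the original sampled model and lowers the constant in the upper bound from $4.7$ to $4$. The accompanying lower bound and the stability theorem for the source positions also receive short proofs with better constants.
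\end{abstract}

\section{Introduction}
\subsection{Problem Setting}
The number detection problem asks how many point sources produced a blurred and noisy image. We study it in the model of Liu and Zhang \cite{LZ}. The sources form a measure
\[
\mu^*=\sum_{j=1}^n a_j^*\delta_{y_j^*},\qquad -\frac d\Omega\le y_1^*<\cdots<y_n^*\le\frac d\Omega,
\]
with $n\ge2$ and nonzero real amplitudes. Its smallest amplitude and its separation are
\[
m_{\min}^*=\min_j|a_j^*|,\qquad d_{\min}^*=\min_{p\ne j}|y_p^*-y_j^*|.
\]
Let $f(x)=\frac{\sin x}{x}$. The point spread function with cutoff frequency $\Omega$ is $f_\Omega(x)=\sqrt\Omega f(\Omega x)$. Samples are taken at points $x_1,\dots,x_N$ with constant spacing $h/\Omega$, where $0<h\le\pi$. Writing $[g]=(g(x_1),\dots,g(x_N))^T$, the observed image is
\begin{equation}\label{eq:model}
\mathbf Y=[\mu^**f_\Omega]+\sqrt\Omega\,\mathbf W,\qquad \sqrt h\,\|\mathbf W\|_2\le\sigma,
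\end{equation}
where $\sigma>0$ is the noise level. In \cite{LZ} the noise is also band-limited, but we only need the bound in \eqref{eq:model}.

\subsection{Literature Review}
The role of sparsity and noise in super-resolution was quantified by Donoho \cite{Donoho} for sources on a grid. Batenkov, Goldman and Yomdin \cite{BGY} found the minimax errors for clustered sources off the grid. Explicit bounds for detecting the number of $n$ sources were given in \cite{LZ}, and in \cite{LZ2} for Fourier data. We know of three approaches to the upper bound.

The first is the approximation theory in Vandermonde space of \cite{LZ,LZ2}. It computes a projection through Gram determinants and Gaussian elimination, and applies Gautschi's bound \cite{Gautschi} for inverse Vandermonde matrices. It then analyzes the minimizers of a maximum of products of distances \cite[Lemma 3.9]{LZ}. The constants are extracted with Stirling's formula.

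The second compares ranks. The Hankel matrix of the moments of fewer than $n$ sources has rank less than $n$. For the true sources, the $n$-th singular value is bounded below by factoring the matrix and estimating the least singular value of the Vandermonde factor. A norm bound for the noise matrix and Weyl's inequality finish the argument. See \cite[Section 4]{LZ} and, in several dimensions, Huang, Li and Liu \cite[Theorem 3.3]{HLL}. Gassiat and Naulet \cite{GN} treat Gaussian mixtures in this spirit and bound the relevant eigenvalue by means of Lagrange polynomials.

The third is the closest to ours. It tests the difference of two measures against a polynomial vanishing at all their nodes but one. The location-amplitude identities of Liu and Ammari \cite[Theorem 2.1]{LA}, obtained there by inverting a Vandermonde matrix, contain the Fourier form of our formula \eqref{eq:test}. Polynomial test functions are also central to the moment comparisons of Wu and Yang \cite{WY}. Such a test bounds a product of distances from above, and one must still show that one of these products is large. Wen, Lu, Jiang and Chui \cite[Lemma I.1]{WLJC} do so very briefly by the pigeonhole principle. This gives the right exponent, but with a constant depending on $n$ (see Section \ref{sec:discussion}).

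\subsection{Main Results}
We recall two notions from \cite{LZ}. Fix a bound $M\ge\|\mu^*\|_{TV}=\sum_j|a_j^*|$.

\begin{defi}
A measure $\mu=\sum_{p=1}^k a_p\delta_{y_p}$ on $[-d/\Omega,d/\Omega]$ is $(d,\sigma,M)$-admissible for $\mathbf Y$ if $\|\mu\|_{TV}\le M$ and $\sqrt{h/\Omega}\,\|[\mu*f_\Omega]-\mathbf Y\|_2\le\sigma$.
\end{defi}

\begin{defi}
Fix $n,m_{\min}^*,d,\sigma,M,\Omega$ and the sample points. The computational resolution limit $\mathcal D_{num}$ is the infimum of the numbers $D\ge0$ such that, for every image \eqref{eq:model} with $d_{\min}^*\ge D$, each admissible measure has at least $n$ support points.
\end{defi}

Proposition \ref{prop:lower} and Theorem \ref{thm:upper} give
\begin{equation}\label{eq:main}
\frac2\Omega\Big(\frac{\sigma}{m_{\min}^*}\Big)^{\frac1{2n-2}}\le\mathcal D_{num}\le\frac{4(1+d)}{\Omega}\Big(\frac{3}{\sigma_{\min}(s^*)}\frac{\sigma}{m_{\min}^*}\Big)^{\frac1{2n-2}}.
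\end{equation}
The main result of \cite{LZ} is \eqref{eq:main} with $0.9e^{-3/2}$ in place of $2$ and $4.7$ in place of $4$. The quantity $\sigma_{\min}(s^*)$ is the same as there and is defined in Section \ref{sec:multipole}. In both papers the lower bound comes from an example, so it presupposes that $d$ and $M$ are large enough to contain that example.

The upper bound rests on one line. Let $\nu^*$ and $\nu$ be the true measure and a competitor with $n-1$ nodes, written in the variable $z=\Omega y$. Let $Q$ be the monic polynomial whose zeros are the nodes of $\nu$, and let $L_j(z)=\prod_{p\ne j}(z-z_p^*)$. Then
\begin{equation}\label{eq:identity}
1=\sum_{j=1}^n\frac{Q(z_j^*)}{L_j(z_j^*)}=\sum_{j=1}^n\frac{1}{a_j^*L_j(z_j^*)^2}\int QL_j\,\mathrm d(\nu^*-\nu).
\end{equation}
The integrals are small when the two images are close, and the denominators involve only the true sources. The triangle inequality therefore gives the theorem, wherever the competing nodes lie.

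Each equality in \eqref{eq:identity} is known. The first is a classical device for bounding a monic polynomial from below on a finite set \cite[Part VI]{PS}, and the second is the polynomial test described above. The contribution of this paper is to use them together, in place of the extremal problem or the matrix analysis.

\subsection{Organization of this paper}
Section 2 converts closeness of images into closeness of moments, proves \eqref{eq:main}, and treats support recovery. Section 3 contains the interpolation argument and does not depend on Section 2. The whole proof of the upper bound consists of Section \ref{sec:multipole}, Lemma \ref{lem:key}, and the few lines proving Theorems \ref{thm:approx} and \ref{thm:upper}. No result of the papers cited above is assumed.

\section{Main results}
\subsection{Multipole expansion}\label{sec:multipole}
This subsection follows the multipole method of \cite{LZ}, in terms of which the theorem is stated. We have $f^{(r)}(x)=\frac12\int_{-1}^1(i\omega)^re^{i\omega x}\,\mathrm d\omega$. For real $v$, the functions $\sqrt{h/(2\pi)}\,e^{i\omega(\Omega x_t+v)}$, $1\le t\le N$, are orthonormal on $[-\pi/h,\pi/h]\supset[-1,1]$. Bessel's inequality gives
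\begin{equation}\label{eq:bessel}
h\sum_{t=1}^N f^{(r)}(\Omega x_t+v)^2\le\frac\pi2\int_{-1}^1\omega^{2r}\,\mathrm d\omega=\frac{\pi}{2r+1}.
\end{equation}
Hence the multipoles $\mathbf h_r=\sqrt{2r+1}\,\big(f^{(r)}(\Omega x_t)\big)_{t=1}^N$ satisfy $\sqrt h\,\|\mathbf h_r\|_2\le\sqrt\pi$. Set
\[
\sigma_{\min}(s)=\min_{\|c\|_2=1}\sqrt h\,\Big\|\sum_{r=0}^{s-1}c_r\mathbf h_r\Big\|_2,\qquad
s^*=\min\Big\{l\ge1:\frac{d^l}{l!\sqrt{2l+1}}\le\frac{\sigma}{2e^d\sqrt\pi M}\Big\}.
\]
Note that $\sigma_{\min}(s^*)\le\sqrt h\,\|\mathbf h_0\|_2\le\sqrt\pi$. We assume $\sigma_{\min}(s^*)>0$, since otherwise the upper bound is infinite, and abbreviate
\[
\varepsilon=\frac{3\sigma}{\sigma_{\min}(s^*)}.
\]
Given $\mu=\sum_{p=1}^ka_p\delta_{y_p}$, put $z_j^*=\Omega y_j^*$ and $z_p=\Omega y_p$. The moment differences are
\begin{equation}\label{eq:moments}
b_r=\sum_{j=1}^na_j^*(z_j^*)^r-\sum_{p=1}^ka_pz_p^r,\qquad r\ge0.
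\end{equation}

\begin{lem}\label{lem:moments}
If $\mu$ is $(d,\sigma,M)$-admissible, then $|b_r|\le r!\sqrt{2r+1}\,\varepsilon$ for every $r\ge0$.
\end{lem}
\noindent Proof: Let $c_r=(-1)^rb_r/(r!\sqrt{2r+1})$. The Taylor series of $f$ gives $[(\mu^*-\mu)*f_\Omega]=\sqrt\Omega\sum_rc_r\mathbf h_r$. By admissibility and \eqref{eq:model}, $\sqrt h\,\|\sum_rc_r\mathbf h_r\|_2\le2\sigma$. Since $|b_r|\le2Md^r$ and $r!\ge s^*!\,(r-s^*)!$ for $r\ge s^*$,
\[
\sum_{r\ge s^*}|c_r|\le\frac{2Me^dd^{s^*}}{s^*!\sqrt{2s^*+1}}\le\frac{\sigma}{\sqrt\pi}\le\varepsilon.
\]
This proves the claim for $r\ge s^*$. It also shows that $\sqrt h\,\|\sum_{r\ge s^*}c_r\mathbf h_r\|_2\le\sigma$. Thus $\sqrt h\,\|\sum_{r<s^*}c_r\mathbf h_r\|_2\le3\sigma$, and $|c_r|\le\varepsilon$ for $r<s^*$ by the definition of $\sigma_{\min}(s^*)$. \qed

\medskip
Because the lemma covers every $r$, we never have to compare $s^*$ with $n$.

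\subsection{Bounds for the computational resolution limit}
We begin with the lower bound, which comes from a finite difference. Examples of this kind are standard \cite{Donoho,MC}. Lower bounds with positive sources are studied in \cite{LHA}, and for Fourier data the constant $2$ is recorded in \cite[(3.3)]{HLL}.

\begin{prop}\label{prop:lower}
Let $n\ge2$, $m_{\min}^*>0$ and $0<\tau\le\frac2\Omega(\sigma/m_{\min}^*)^{\frac1{2n-2}}$. There are positive measures $\mu^*$ and $\mu$ on $[-\frac{(n-1)\tau}2,\frac{(n-1)\tau}2]$, with $n$ and $n-1$ support points respectively, such that $\mu^*$ has separation $\tau$ and smallest amplitude $m_{\min}^*$, and
\[
\sqrt{h/\Omega}\,\big\|[\mu^**f_\Omega]-[\mu*f_\Omega]\big\|_2\le\sigma.
\]
\end{prop}
\noindent Proof: Put $q=n-1$. Let $\mu^*$ and $\mu$ be the positive and negative parts of the convolution power
\[
m_{\min}^*(\delta_{-\tau/4}-\delta_{\tau/4})^{*2q}=m_{\min}^*\sum_{l=0}^{2q}(-1)^l\binom{2q}{l}\delta_{(l-q)\tau/2}.
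\]
Their supports and amplitudes are as stated. Applying the fundamental theorem of calculus $2q$ times, we get
\[
(\mu^*-\mu)*f_\Omega(x)=m_{\min}^*\sqrt\Omega\int_{[-\Omega\tau/4,\,\Omega\tau/4]^{2q}}f^{(2q)}(\Omega x+v_1+\cdots+v_{2q})\,\mathrm dv.
\]
By the triangle inequality and \eqref{eq:bessel}, the quantity to be bounded is at most $m_{\min}^*(\Omega\tau/2)^{2q}\sqrt{\pi/(4q+1)}\le\sigma$. \qed

\medskip
Both measures have mass $2^{2n-3}m_{\min}^*$. Taking $\mathbf W=0$, we obtain $\mathcal D_{num}\ge\tau$ whenever $M\ge2^{2n-3}m_{\min}^*$ and $d\ge(n-1)\Omega\tau/2$. For the value of $\tau$ used in \cite[Proposition 2.1]{LZ}, the example given there needs a larger $M$ and a larger $d$ than ours.

We turn to the upper bound, which contains \cite[Theorem 2.2]{LZ}.

\begin{thm}\label{thm:upper}
Let $n\ge2$ and suppose that
\begin{equation}\label{eq:sep}
d_{\min}^*\ge\frac{4(1+d)}{\Omega}\Big(\frac{3}{\sigma_{\min}(s^*)}\frac{\sigma}{m_{\min}^*}\Big)^{\frac1{2n-2}}.
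\end{equation}
Then every $(d,\sigma,M)$-admissible measure has at least $n$ support points.
\end{thm}
\noindent Proof: Suppose that an admissible measure has fewer. Since $\sqrt{2r+1}\le r+1$, Lemma \ref{lem:moments} gives $|b_r|\le(2n-1)!\,\varepsilon$ for $0\le r\le2n-2$. Theorem \ref{thm:approx} with $\eta=(2n-1)!\,\varepsilon$ and $\Delta=\Omega d_{\min}^*$ yields
\[
m_{\min}^*(\Omega d_{\min}^*)^{2n-2}<(4+4d)^{2n-2}\varepsilon,
\]
which contradicts \eqref{eq:sep}. \qed

\subsection{Discussion of the upper bound}\label{sec:discussion}
We make two comparisons with earlier arguments. Neither is needed elsewhere in the paper.

First, it matters that \eqref{eq:identity} sums over all true sources. The pigeonhole principle selects one $z_j^*$ at distance at least $\Delta/2$ from every competing node, where $\Delta=\Omega d_{\min}^*$. This gives only $|Q(z_j^*)|\ge(\Delta/2)^{n-1}$. A factor $(n-1)!$ is missing, and the resulting separation condition is worse than \eqref{eq:sep} by a factor of order $\sqrt n$. In \cite{LZ} the factorial is recovered from the extremal problem. In \eqref{eq:identity} it is supplied by the second factor $L_j(z_j^*)$ in the denominator.

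Second, our argument also gives the number detection bound of Liu and Ammari \cite{LA} for Fourier data, with their constant $2e\pi$. Suppose that $|y_j^*|\le\frac{(n-1)\pi}{2\Omega}$ for all $j$, that $\mu$ has fewer than $n$ support points, and that $|\int e^{i\omega y}\,\mathrm d(\mu^*-\mu)(y)|\le2\sigma$ for $|\omega|\le\Omega$. Put $K=2n-2$. Replace each source $a\delta_y$ by one at $e^{2i\Omega y/K}$ with amplitude $ae^{-i\Omega y}$. Then $b_r$ is the Fourier transform of $\mu^*-\mu$ at $-\Omega+2r\Omega/K$. Since $|e^{i\theta}-1|\ge2|\theta|/\pi$ for $|\theta|\le\pi$, Theorem \ref{thm:approx} applies with $d=1$, $\eta=2\sigma$ and $\Delta=4\Omega d_{\min}^*/(\pi K)$. Using $K^K\le e^KK!$, we find
\[
m_{\min}^*(\Omega d_{\min}^*)^K<\frac{2\sigma(2\pi K)^K}{(K+1)!}\le(2e\pi)^K\sigma,
\]
that is, $d_{\min}^*<\frac{2e\pi}{\Omega}(\sigma/m_{\min}^*)^{\frac1{2n-2}}$.

\subsection{Stability of support recovery}
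The estimate behind Theorem \ref{thm:upper} also locates the sources. Let $SRF=\pi/(\Omega d_{\min}^*)$ be the super-resolution factor.

\begin{thm}\label{thm:support}
Let $n\ge2$ and suppose that
\begin{equation}\label{eq:sep2}
d_{\min}^*\ge\frac{5(1+d)}{\Omega}\Big(\frac{3}{\sigma_{\min}(s^*)}\frac{\sigma}{m_{\min}^*}\Big)^{\frac1{2n-1}}.
\end{equation}
Let $\mu=\sum_{j=1}^na_j\delta_{y_j}$ be $(d,\sigma,M)$-admissible. Then its points can be labeled so that
\[
|y_j-y_j^*|<\frac{C(n,d)}{\Omega}SRF^{2n-2}\frac{3\sigma}{\sigma_{\min}(s^*)m_{\min}^*}<\frac{d_{\min}^*}{2},\qquad 1\le j\le n,
\]
where $C(n,d)=\sqrt{4n-1}\,(4+4d)^{2n-1}/(4\pi^{2n-2})$.
\end{thm}
\noindent Proof: Put $\Delta=\Omega d_{\min}^*$. By Lemma \ref{lem:moments}, we may apply Lemma \ref{lem:key} with $k=n$ and $\eta=(2n-1)!\sqrt{4n-1}\,\varepsilon$. The numbers $w_j$ of \eqref{eq:w} therefore satisfy
\[
\sum_{j=1}^n|w_j|<\rho:=\frac{\sqrt{4n-1}\,(4+4d)^{2n-1}\varepsilon}{4m_{\min}^*\Delta^{2n-2}}=C(n,d)\,SRF^{2n-2}\frac{\varepsilon}{m_{\min}^*}.
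\]
Bernoulli's inequality gives $(5/4)^{4n-2}>n$. Hence \eqref{eq:sep2} implies $\rho/\Delta\le\frac14\sqrt{4n-1}\,(4/5)^{2n-1}<\frac12$. Now apply Proposition \ref{prop:roots} and divide by $\Omega$. \qed

\medskip
This contains \cite[Theorem 2.5]{LZ}. There the constant in \eqref{eq:sep2} is $6.24$, and $C(n,d)$ is larger by the factor $7.73(2n-1)/(e\pi^{3/2})>n-\frac12$.

\section{Lagrange interpolation in Vandermonde space}
This section studies how well the moments of a measure with $n$ separated nodes can be matched by a measure with $k\le n$ nodes. This is the approximation problem in Vandermonde space of \cite{LZ}. One lemma serves both cases $k<n$ and $k=n$.

\subsection{Notations and Preliminaries}
Let $\nu^*=\sum_{j=1}^na_j^*\delta_{z_j^*}$ and $\nu=\sum_{p=1}^ka_p\delta_{z_p}$, with $n\ge2$. Nodes and amplitudes may be complex, the $a_p$ may vanish, and the $z_p$ may repeat. We assume that all nodes have modulus at most $d$, that $|a_j^*|\ge m_{\min}^*>0$, and that for some $\Delta>0$,
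\begin{equation}\label{eq:gap}
|z_p^*-z_j^*|\ge|p-j|\,\Delta,\qquad 1\le p,j\le n.
\end{equation}
Real nodes in increasing order with separation $\Delta$ satisfy \eqref{eq:gap}. As in \eqref{eq:moments}, we write $b_r=\int z^r\,\mathrm d(\nu^*-\nu)$. Define
\begin{equation}\label{eq:w}
Q(z)=\prod_{p=1}^k(z-z_p),\qquad L_j(z)=\prod_{1\le p\le n,\ p\ne j}(z-z_p^*),\qquad w_j=\frac{Q(z_j^*)}{L_j(z_j^*)}.
\end{equation}

\begin{lem}\label{lem:key}
Let $\eta>0$. If $|b_r|\le\eta$ for $0\le r\le n+k-1$, then
\[
\sum_{j=1}^n|w_j|<\frac{(1+d)^{n+k-1}\,\eta}{(2n-1)!\,m_{\min}^*}\Big(\frac4\Delta\Big)^{2n-2}.
\]
\end{lem}
\noindent Proof: \textbf{Step 1.} The polynomial $QL_j$ vanishes at every $z_p$, and at every $z_p^*$ with $p\ne j$. Hence
\begin{equation}\label{eq:test}
\int QL_j\,\mathrm d(\nu^*-\nu)=a_j^*Q(z_j^*)L_j(z_j^*)=a_j^*w_jL_j(z_j^*)^2.
\end{equation}
This polynomial is a product of $n+k-1$ factors $z-\zeta$ with $|\zeta|\le d$, so the moduli of its coefficients sum to at most $(1+d)^{n+k-1}$. Therefore
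\[
|w_j|\le\frac{(1+d)^{n+k-1}\,\eta}{m_{\min}^*\,|L_j(z_j^*)|^2}.
\]
\textbf{Step 2.} Put $q=n-1$. By \eqref{eq:gap}, $|L_j(z_j^*)|\ge(j-1)!\,(n-j)!\,\Delta^q$. Since $\sum_l\binom ql^2=\binom{2q}q$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^n\frac{\Delta^{2q}}{|L_j(z_j^*)|^2}\le\frac1{(q!)^2}\sum_{l=0}^q\binom ql^2=\frac{(2q)!}{(q!)^4}=\frac{4^{2q}}{(2q+1)!}\prod_{l=1}^q\frac{(2l-1)(2l+1)}{(2l)^2}<\frac{4^{2q}}{(2q+1)!}.
\end{equation}
Summing the bound of Step 1 over $j$ proves the lemma. \qed

\subsection{Lower bound for approximation with fewer nodes}
\begin{thm}\label{thm:approx}
Let $k<n$ and $\eta>0$. If $|b_r|\le\eta$ for $0\le r\le2n-2$, then
\[
m_{\min}^*\Delta^{2n-2}<\frac{(4+4d)^{2n-2}}{(2n-1)!}\,\eta.
\]
\end{thm}
\noindent Proof: After adding nodes of amplitude zero at the origin, we may assume $k=n-1$. Then $Q=\sum_jw_jL_j$, because both sides have degree less than $n$ and agree at $z_1^*,\dots,z_n^*$. Comparing the coefficients of $z^{n-1}$ gives $1=\sum_jw_j\le\sum_j|w_j|$. Now apply Lemma \ref{lem:key}. \qed

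\begin{remark}
The theorem is sharp up to the factor $\frac\pi2(1+d)^{2n-2}$. Let $\nu^*$ have real nodes with constant spacing $\Delta$ and all amplitudes equal to $m_{\min}^*$. Let $\nu$ be its Gauss quadrature rule with $n-1$ nodes, which lie in $[z_1^*,z_n^*]$. (A pair of this type is used in \cite{GN}.) Then $b_r=0$ for $r\le2n-3$, so every integral in \eqref{eq:identity} equals $b_{2n-2}$. The first inequality in \eqref{eq:sum} is an equality, and the product there exceeds $2/\pi$ by Wallis's formula. Hence $0<b_{2n-2}<\frac\pi2(2n-1)!\,m_{\min}^*(\Delta/4)^{2n-2}$.
\end{remark}

\subsection{Stability of approximation with the same number of nodes}
For $k=n$, the $w_j$ are the Weierstrass corrections known from polynomial root finding. Their use to enclose zeros is classical \cite{BH}. We prove the real version needed for Theorem \ref{thm:support}.

\begin{prop}\label{prop:roots}
Let $k=n$ and let all nodes be real. If $\sum_j|w_j|<\rho\le\Delta/2$, then the $z_j$ can be labeled so that $|z_j-z_j^*|<\rho$ for $1\le j\le n$.
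\end{prop}
\noindent Proof: Let $Q^*(z)=\prod_p(z-z_p^*)$. Since $Q-Q^*$ has degree less than $n$, interpolation gives $Q-Q^*=\sum_pw_pL_p$, that is,
\[
\frac{Q(z)}{Q^*(z)}=1+\sum_{p=1}^n\frac{w_p}{z-z_p^*}.
\]
At the two points $z=z_j^*\pm\rho$ we have $|z-z_p^*|\ge\rho$ for all $p$, so the right-hand side is positive. The polynomial $Q^*$ has opposite signs at these two points, and hence so does $Q$. Thus each of the $n$ disjoint intervals $(z_j^*-\rho,z_j^*+\rho)$ contains one of the $n$ zeros of $Q$. \qed

\end{document}
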